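# Sparsity-Agnostic Reinforcement Learning with High-Dimensional Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning in which each episode has its own covariate, which persists through the episode and affects both rewards and transitions. The model is linear in $d$ known features of the covariate, state and action, of which only $s_0$ are relevant. The state space may be infinite, the next-state distributions are nonparametric, and no covariate need ever recur. We give a polynomial-time algorithm whose regret over $T$ episodes is $T^{3/4}$ times a factor polynomial in $s_0$ and $\log d$. The algorithm is not told $s_0$ and builds no confidence sets. It needs no compatibility, symmetry or reachability condition, and the covariates may be any sequence fixed in advance. Under an $\ell_1$ bound alone, the same algorithm has regret $T^{3/4+o(1)}$, and this exponent is optimal. If the covariates may react to the agent's past, linear regret is unavoidable even with two features.

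## 1 Introduction

In a sparse contextual bandit, the agent sees a long list of covariates describing an individual, takes one action and receives one reward. Oh, Iyengar and Zeevi (2021) showed that a greedy Lasso policy handles this problem without knowing the sparsity index, provided that the covariates satisfy compatibility and symmetry conditions.

Many applications involve a sequence of decisions for each individual. A patient's genotype stays fixed over a course of treatment, and it influences how the patient's condition responds to every dose. Oh et al. close their paper by asking for an extension to reinforcement learning with high-dimensional covariates. They also name an obstacle: provable exploration usually rests on optimism, and calibrating optimism takes knowledge of the sparsity.

Later work on sparse Markov decision processes (MDPs) covers high-dimensional features of a state that is redrawn at every step. It does not cover a covariate that persists. With such a covariate, each episode is a new MDP with a large state space, and the agent visits it only once. To our knowledge, no regret bound that is sublinear, independent of the number of states and polylogarithmic in $d$ was known for this problem, even without limits on computation. Our contributions are the following.

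(a) We give a polynomial-time, sparsity-agnostic algorithm with such a bound, of order $T^{3/4}$ (Theorem 1). It holds for every fixed sequence of covariates, under boundedness assumptions only.

(b) We determine the minimax regret exponent for $\ell_1$-bounded models with covariates. It is $3/4$, the same as for bandits.

(c) We show that the covariates cannot be allowed to depend on the agent's past (Theorem 2).

The algorithm explores by building a mixture of policies that covers the state space of the current episode. Adding policies to a cover only dilutes it, so a wrong guess about the sparsity does little harm. The main work is to build a cover for a covariate that has never been seen.

Section 2 reviews related work, and Section 3 sets up the problem. Section 4 gives the algorithm, Section 5 its analysis, and Section 6 the lower bounds. Section 7 lists open questions. Complete proofs are in the appendices.

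## 2 Related Work

### 2.1 Review

**Bandits.** Lee, Hwang and Oh (2025) weaken the conditions of Oh et al. (2021), using forced sampling tuned with $s_0$. Jin, Jang and Cesa-Bianchi (2024) give sparsity-agnostic bounds for arbitrary action sets, with a factor $\sqrt d$. With finitely many arms, inverse-gap weighting gives regret of order $T^{3/4}$ under a norm bound alone (Abe and Long, 1999; Foster and Rakhlin, 2020). This settles our problem when an episode has one step.

**Sparse linear MDPs without covariates.** Hao et al. (2021) obtain $T^{2/3}$ regret when an exploratory policy is supplied, and show that sparsity does not help in general when there are many actions. Kim, Iyengar and Zeevi (2024) give a sparsity-agnostic bound under a restricted eigenvalue condition on the uniform policy. The closest work is that of Golowich, Moitra and Rohatgi (2024). They find a near-optimal policy in polynomial time, from a number of episodes polynomial in $s_0$ and $\log d$, with no eigenvalue condition.

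**Contextual MDPs.** The bounds of Modi et al. (2018), Levy et al. (2023) and Qian, Hu and Simchi-Levi (2024) are polynomial in the number of states. Deng et al. (2024) allow large state spaces and context-dependent features, but use a likelihood oracle over a finite class of models. Efroni et al. (2022) treat high-dimensional side information that is irrelevant to the controlled dynamics.

**Borrowed ideas.** From Golowich et al. (2024) we take the *emulator*, a surrogate transition kernel supported on sampled states, together with the use of two uniformly random steps. Discarding poorly covered states in the analysis follows that paper and Mhammedi, Foster and Rakhlin (2023). Our regression update is an unnormalized form of Prod (Cesa-Bianchi, Mansour and Stoltz, 2007), with a floor on the weights in the spirit of Herbster and Warmuth (1998). Its analysis uses the importance weights of Veach and Guibas (1995). Training a model on value targets is as in Ayoub et al. (2020). Keeping separate data sets to preserve independence goes back to Auer (2002), and our induction over stages follows Simchi-Levi and Xu (2022).

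### 2.2 Why do existing sparse algorithms fail when covariates persist?

One could append the covariate to the state. However, a linear MDP with $\ell_1$ bound $b$ satisfies $\sum_y\sup_{x,a}P(y\mid x,a)\le b$. For the enlarged state, this sum is at least the number of distinct covariates, which can be $T$. The known guarantees are then vacuous.

Estimating the value function or the model directly does not work either. The optimal action value is linear in the features, but its coefficient vector changes with the covariate. The next-state distributions are shared across covariates, but they cannot be estimated in total variation at a rate independent of the number of states.

## 3 Preliminaries

### 3.1 Notation

Let $[n]=\{1,\dots,n\}$ and $z_\pm=\max(\pm z,0)$. For a measure $\sigma$ and a function $g$, write $\sigma(g)$ for the integral of $g$. The letter $C$ denotes absolute constants that may change between lines.

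### 3.2 Sparse Linear MDPs with Covariates

There are $K\ge2$ actions and $T$ episodes, each of $H$ steps. The state space $\mathcal X$ is countable. Episode $t$ begins by revealing a covariate $c_t$, which also specifies the initial state $x_1$. Taking action $a$ in state $x$ at step $h$ produces a reward $Y_h\in[0,1]$ and, if $h<H$, a next state. Their joint law depends only on $(h,c_t,x,a)$ and satisfies
$$
\mathbb E[Y_h]=\langle\phi_h(c_t,x,a),\beta_h\rangle,\qquad P_h(y\mid c_t,x,a)=\langle\phi_h(c_t,x,a),\mu_h(y)\rangle .
$$
The maps $\phi_h$ take values in $\mathbb R^d$, with $d\ge2$, and the agent can evaluate them anywhere. The vectors $\beta_h$ and functions $\mu_h:\mathcal X\to\mathbb R^d$ are unknown. The sparsity index $s_0\ge1$ bounds, at each step, the number of coordinates $j$ for which $\beta_{h,j}$ or $\mu_{h,j}$ is nonzero.

Let $V^*(c)$ be the optimal expected total reward for covariate $c$. The regret is
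$$
\mathcal R(T)=\mathbb E\sum_{t=1}^T\Big[V^*(c_t)-\sum_{h=1}^HY_{t,h}\Big].
$$

Within an episode we suppress $t$ and $c_t$. Policies are Markov and may be randomized, and $\gamma_h^\pi$ is the law of $x_h$ under $\pi$. We write $\bar\phi_h$ and $\bar P_h$ for the features and transition kernel averaged over the $K$ actions.

### 3.3 Regression on Stored States

Our basic tool is a learner that predicts $P_hf$ for any *target* $f:\mathcal X\to[0,1]$. It stores the next state $y_i$ from each episode $i$ in which it was trained. It also keeps weights $w\in[\alpha,T]^{\mathcal N}$, initially all equal to $\alpha$, where
$$
\mathcal N=\{0,\dots,T\}\times[d]\times\{+,-\},\qquad \alpha=1/((T+1)|\mathcal N|).
$$
Define $\xi^f(x,a)\in[-1,1]^{\mathcal N}$ as follows. Its coordinate $(i,j,\pm)$ is $\pm\phi_{h,j}(x,a)f(y_i)$ if $y_i$ is stored, is $\pm\phi_{h,j}(x,a)$ if $i=0$, and is zero otherwise. The prediction is
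$$
\hat q^f(x,a)=\operatorname{clip}_{[0,1]}\langle w,\xi^f(x,a)\rangle .
$$
To train on $f$ with *budget* $n\ge8$, put $\eta=n^{-1/2}$ and $\tau=n^{-1/3}$. Observe $O=f(x_{h+1})$ and update each coordinate by
$$
w\leftarrow\operatorname{clip}_{[\alpha,T]}\big(w(1-g)\big),\qquad g=\eta\,\frac{\hat q^f(x_h,a_h)-O}{\sqrt{\hat q^f(x_h,a_h)+\tau}}\;\xi^f(x_h,a_h). \tag{1}
$$
A *reward learner* uses $O=Y_h/H+f(x_{h+1})$ instead. Its targets will ensure $O\le1$, and at step $H$ it has $f=0$ and stores nothing. In both cases, $q^f(x,a)$ denotes the mean of $O$ given $(x_h,a_h)=(x,a)$.

## 4 Proposed Algorithm

The algorithm consists of *modules*, ordered as they appear below. A module is a learner attached to a step $h$, with its own data, kept from one episode to the next. It has one or more *tasks*, each with a budget $n$. In each episode, a task is a distribution over pairs (policy, target), computed from $c_t$ and the outputs of earlier modules.

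At most one task is selected per episode. A task with budget $n$ is selected with probability $n/T$, independently of the past. The agent then draws a pair from it, follows the policy through step $h$, and trains that module only.

**Algorithm 1: SA Cover Learner (episode $t$).** Let $L^*$ be the largest integer with $8H\cdot16^{L^*}\le T$. Set $\hat Q^0\equiv0$, and write $\hat V^L_h=\max_a\hat Q^L_h(\cdot,a)$.

1. For stages $L=1,\dots,L^*$:
   - For $\ell=0,\dots,L$, let $\mathcal M_\ell$ be the current MDP in which every action with $\hat V_h^{L-1}(x)-\hat Q_h^{L-1}(x,a)>2^{-\ell}$ is replaced by the greedy action of $\hat Q^{L-1}$. Compute $(\rho^\ell_h)_{h\le H}=\mathrm{Cover}(\mathcal M_\ell,L)$.
   - Set $\hat V^L_{H+1}=0$. For $h=H,\dots,1$, let $\hat Q^L_h$ be a reward learner's prediction for the target $\hat V^L_{h+1}$, clipped to $[0,(H-h+1)/H]$. This learner has one task for each $\ell$, with budget $2^{3L+\ell}$ and policy drawn from $\rho_h^\ell$.
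2. If a task of stage $L$ is selected, execute it and finish the episode greedily for $\hat Q^{L-1}$. If none is selected, act greedily for $\hat Q^{L^*}$.

Each $\mathcal M_\ell$ is a linear MDP with $K$ actions and the same $\mu$. Inside Cover, all features, kernels and policies refer to it.

Cover maintains a list $\Pi$ of policies. For $\pi\in\Pi$ and $h'\le h$, consider the policy that follows $\pi$ before step $h'$ and acts uniformly from then on. Call these policies the *$h$-components*, and let $\sigma_h$ be the sum of their laws at step $h$. Then
$$
\sigma_h\ge\sum_{\pi\in\Pi}\gamma_h^\pi,\qquad \sigma_{h+1}\ge\sigma_h\bar P_h. \tag{2}
$$

**Algorithm 2: Cover$(\mathcal M,L)$.** Let $\theta=\frac13(12K^2)^{-3}$. For each guess $R\in\{2,4,\dots,2^{3L}\}$, start from the list containing only the uniform policy, and put $n=2^{3L}/(4RH^2L)$. If $n\ge8$, run $R$ rounds. Every round has its own modules, each with budget $n$, and does the following for each $h\le H-2$.

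1. *Emulate.* Two modules, specified in Appendix A.3, return stored states $y_i$, numbers $\omega_i\ge0$ with $\sum_i\omega_i\le R$, and functions $p_i:\mathcal X\to[0,1]$. Write $\hat Pf(x)=\sum_i\omega_ip_i(x)f(y_i)$.
2. *Peel.* Let $Z_0=\mathcal X$. For $s=0,\dots,L-1$, compute estimates $\hat a_{s,i}$ of $a_{s,i}=\sigma_h(1_{Z_s}p_i)$, and set
$$
B_s=\{i:\hat a_{s,i}\le2^{-s}\},\qquad Z_{s+1}=\Big\{x\in Z_s:\sum_{i\in B_s}\omega_ip_i(x)\ge\theta\Big\}.
$$
3. *Reach.* For $s=1,\dots,L$, set $f_h=1_{Z_s}$ and $f_{h'}=\max_a\hat q^{f_{h'+1}}(\cdot,a)$ for $h'=h-1,\dots,1$. There is one module for each $(s,h')$, trained on a uniformly drawn $h'$-component. The greedy policy, continued uniformly from step $h$, joins $\Pi$ at the end of the round.

Return $\rho_h$, the mixture that draws a guess uniformly and then one of its final $h$-components uniformly. We also write $\rho_h$ for the resulting law of $x_h$.

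The estimates in step 2 come from fitted policy evaluation. For each $h$-component $\pi$ and each $i$, set
$$
f_h^{\pi,i}=1_{Z_s}p_i,\qquad f^{\pi,i}_{h'}(x)=\sum_a\pi_{h'}(a\mid x)\,\hat q^{f^{\pi,i}_{h'+1}}(x,a),\qquad \hat a_{s,i}=\sum_\pi f_1^{\pi,i}(x_1).
$$
For each $(s,h')$, a single module serves all pairs $(\pi,i)$. Its task draws $\pi$ uniformly and $i$ with probability proportional to $\omega_i$. It uses the zero target if all $\omega_i$ vanish.

**Discussion of the algorithm.** A guess uses at most $4RH^2L$ modules, so its total budget is at most $2^{3L}$. Stage $L$ therefore has total budget at most $3L(L+1)2^{3L}+2H2^{4L}\le7H\cdot16^L$, and the selection probabilities sum to at most one.

Each episode involves polynomially many targets. A prediction is a clipped linear function of $\phi_h$, whose $d$ coefficients are computed from at most $T$ values of the target. These coefficients are computed once per episode, in module order. The algorithm thus uses $\mathrm{poly}(d,K,H,T)$ real operations and feature evaluations. Its only inputs are $\phi$, $K$, $H$ and $T$.

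## 5 Regret Analysis

### 5.1 Regularity Conditions

**Assumption 1 (Boundedness).** All features lie in $[-1,1]$. For some unknown $b\ge1$ and all $h$, we have $\|\beta_h\|_1\le b$ and $\sum_y\|\mu_h(y)\|_1\le b$.

**Assumption 2 (Exogenous covariates).** The sequence $c_1,\dots,c_T$ is fixed before the interaction. It is otherwise arbitrary, and is revealed one term at a time.

**Discussion of the assumptions.** Assumption 1 is the $\ell_1$ normalization used by Golowich et al. (2024). If each active coordinate has bounded size, then $b=O(s_0)$. By conditioning, Assumption 2 covers i.i.d. covariates and any other random sequence that is generated independently of the interaction.

### 5.2 Regret Bound for SA Cover Learner

Let
$$
m=\min\Big\{s_0,\ \exp\sqrt{\log K\,\log T}\Big\}.
$$

**Theorem 1 (Regret bound).** *There is an absolute constant $C$ such that, under Assumptions 1 and 2, Algorithm 1 satisfies, for all $T\ge128H$,*
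$$
\mathcal R(T)\le\big(2\,m\,b\,K\,H\log(dT)\big)^C\;T^{3/4}.
$$

**Discussion of Theorem 1.** The bound does not involve the number of states or the number of distinct covariates. For sparse models it is polynomial in $s_0$ and $\log d$. For dense models, with $b,K,H$ fixed and $d$ polynomial in $T$, it is $T^{3/4+o(1)}$, which matches Theorem 2(i). We do not claim that $3/4$ is optimal for fixed $s_0$, and we have not optimized $C$.

### 5.3 Challenges and Proof Outlines

There are three difficulties.

(i) Regression targets change with the covariate and belong to no small class.

(ii) We must find the poorly covered states for a new covariate without sampling under that covariate.

(iii) At accuracy $\varepsilon=T^{-1/4}$, clearly bad actions can be tried in only about $\varepsilon^{-3}$ episodes. Estimating their values to accuracy $\varepsilon$ would take $\varepsilon^{-4}$ episodes.

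Write $\mathsf{poly}$ for any quantity at most $(2mbKH\log(dT))^C$. We may assume $b\le T$, since the theorem is otherwise trivial. For a quantity $\zeta_t$ determined at the start of episode $t$, let $\bar{\mathbb E}\zeta=\frac1T\sum_t\mathbb E\zeta_t$.

In stage $L$, put $\varepsilon=2^{-L}$ and call $\zeta\ge0$ *negligible* if $\bar{\mathbb E}\zeta\le\mathsf{poly}\cdot\varepsilon$. A sum of $\mathsf{poly}$ negligible quantities is negligible. The negligible terms below never depend on the policy or set being quantified over.

#### 5.3.1 Prediction with Changing Targets

**Lemma 1 (Prediction error).** *For every task with budget $n$ of a learner from Section 3.3,*
$$
\bar{\mathbb E}\,\mathbb E_{\rm task}[D]\le\frac{Cb^2\log^2(dT)}{\sqrt n},\qquad D=\frac{(\hat q^f-q^f)^2}{\sqrt{\hat q^f+\tau}} .
$$
*Here $\mathbb E_{\rm task}$ averages over the policy, the target and $(x_h,a_h)$.*

Since $(\hat q-q)^2\le2D$, this bounds the squared error. It also gives a relative bound. Let $e=(|\hat q-q|-\frac{\hat q+\tau}{2H})_+$. Applying $u^{1/4}v^{3/4}\le u+v$ with $u=\frac{\hat q+\tau}{2H}$ and $v=(2H)^{1/3}D^{2/3}$ gives
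$$
|\hat q-q|\le\frac{\hat q}{2H}+\tau+e,\qquad 0\le e\le1,\qquad e^{3/2}\le\sqrt{2H}\,D. \tag{3}
$$
If $n\ge\varepsilon^{-3}/\mathsf{poly}$, then $\tau$ and $(\mathbb E_{\rm task}e^{3/2})^{2/3}$ are negligible, by Jensen's inequality. Thus about $\varepsilon^{-3}$ episodes suffice to estimate probabilities within a constant factor plus $\varepsilon$.

#### 5.3.2 Covering a New MDP

Fix an episode. Call a round of Cover *quiet* if every policy $\pi$ that it adds satisfies
$$
\gamma_h^\pi(g)\le Km\,\sigma_h(g)+b/T\quad\text{for all } h \text{ and all } g:\mathcal X\to[0,1], \tag{4}
$$
where $\sigma$ is taken at the start of the round.

**Lemma 2 (Few rounds add anything).** *In every episode and for every guess, at most $R_0=CbHm\log^2(dT)$ rounds are not quiet.*

The algorithm cannot tell which rounds are quiet, and they vary with the covariate. It is enough that one exists. Call the smallest power of two above $R_0+2b+\log T$ the *correct guess*. The next two lemmas concern any round and any step $h\le H-2$ of this guess, when $n\ge8$.

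**Lemma 3 (Emulator).** *There is a function $\chi\ge0$ with $\bar{\mathbb E}\,\sigma_h(\chi^2)\le\mathsf{poly}\cdot\varepsilon^{3/2}$ such that, for all $g:\mathcal X\to[0,1]$,*
$$
\big|\hat P\bar P_{h+1}g-\bar P_h\bar P_{h+1}g\big|\le\chi .
$$

**Lemma 4 (Peeling).** *Let $\Lambda=2RH^2L+4R/\theta$. There is a negligible $\zeta$ such that, for every $A\subseteq\mathcal X$, some $s\in\{0,\dots,L\}$ satisfies*
$$
\sigma_h(Z_s)\le\frac{4\Lambda}{\theta}\,\sigma_{h+2}(A)+\zeta,\qquad \bar P_h\bar P_{h+1}1_A\le2\theta+\chi\ \text{ outside } Z_s .
$$

In words, any state likely to lead to a rarely visited set lies, up to the error $\chi$, in a set $Z_s$ that is also rarely visited. The agent knows the sets $Z_s$ and tries to reach them. In a quiet round these attempts find nothing new, which implies coverage.

**Proposition 1 (Cover).** *For each call to Cover in stage $L$, there are a deterministic $\kappa\le\mathsf{poly}$ and a negligible $\zeta$ such that*
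$$
\gamma^\pi_h(A)\le\kappa\,\rho_h(A)^{2/3}+\zeta\quad\text{for all }\pi,\ h \text{ and } A\subseteq\mathcal X .
$$

#### 5.3.3 Proof Sketch of Theorem 1

In stage $L$, actions with estimated gap about $\Delta$ are trained for $\varepsilon^{-3}/\Delta$ episodes. This costs about $\varepsilon^{-3}$ in regret and gives squared error $\varepsilon^{3/2}\Delta^{1/2}$.

Errors much smaller than $\Delta$ do not affect the choice of such actions. By Proposition 1, the larger errors contribute about $(\varepsilon^{3/2}\Delta^{1/2})^{2/3}\Delta^{-1/3}=\varepsilon$ to the value of any policy. Stage $L$ is therefore accurate to order $\varepsilon$. The total regret is of order $\varepsilon^{-3}+T\varepsilon$ for the last stage, where $\varepsilon\approx T^{-1/4}$. Appendix B gives the details.

## 6 Lower Bounds

**Theorem 2 (Lower bounds).** *Fix $T$ and any algorithm.*

*(i) Some instance satisfying Assumptions 1 and 2, with $H=1$, $K=2$, $b=1$ and $d\le2\sqrt T+1$, has $\mathcal R(T)\ge T^{3/4}/40$.*

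*(ii) If $c_t$ may depend on states observed in earlier episodes, some instance with $H=K=d=b=2$ has $\mathcal R(T)\ge T/8$.*

Part (i) is an $\ell_1$ version of a known bandit bound (Abe and Long, 1999), included for completeness. Part (ii) separates this model from ordinary linear MDPs, where adaptively chosen initial states cause no difficulty (Jin et al., 2020).

## 7 Concluding Remarks

Reinforcement learning with persistent high-dimensional covariates is possible in polynomial time, with no knowledge of the sparsity and no distributional condition on the covariates. Two questions remain.

**Faster rates.** The conditions of Oh et al. (2021) give $\sqrt T$ regret for bandits. We do not know which conditions on persistent covariates allow this rate in polynomial time when $H>1$.

**Practical algorithms.** Our modules do not share data, which keeps the analysis simple but makes the polynomial factor large. We report no experiments. Sharing data will require care, because Theorem 2(ii) shows that targets depending on the stored states can defeat any learner.

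## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
- A. Ayoub, Z. Jia, C. Szepesvári, M. Wang and L. Yang. Model-based reinforcement learning with value-targeted regression. ICML, 2020.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
- J. Deng, Y. Cheng, S. Zou and Y. Liang. Sample complexity characterization for linear contextual MDPs. AISTATS, 2024.
- L. Dümbgen, S. van de Geer, M. Veraar and J. Wellner. Nemirovski's inequalities revisited. American Mathematical Monthly, 2010.
- Y. Efroni, D. Foster, D. Misra, A. Krishnamurthy and J. Langford. Sample-efficient reinforcement learning in the presence of exogenous information. COLT, 2022.
- D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
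- N. Golowich, A. Moitra and D. Rohatgi. Exploring and learning in sparse linear MDPs without computationally intractable oracles. STOC, 2024. arXiv:2309.09457.
- B. Hao, T. Lattimore, C. Szepesvári and M. Wang. Online sparse reinforcement learning. AISTATS, 2021.
- M. Herbster and M. Warmuth. Tracking the best expert. Machine Learning, 1998.
- C. Jin, Z. Yang, Z. Wang and M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- T. Jin, K. Jang and N. Cesa-Bianchi. Sparsity-agnostic linear bandits with adaptive adversaries. arXiv:2406.01192, 2024.
- W. Kim, G. Iyengar and A. Zeevi. A doubly robust approach to sparse reinforcement learning. AISTATS, 2024.
- H. Lee, T. Hwang and M. Oh. Lasso bandit with compatibility condition on optimal arm. ICLR, 2025.
- O. Levy, A. Cohen, A. Cassel and Y. Mansour. Efficient rate optimal regret for adversarial contextual MDPs using online function approximation. ICML, 2023.
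- Z. Mhammedi, D. Foster and A. Rakhlin. Representation learning with multi-step inverse kinematics. ICML, 2023.
- A. Modi, N. Jiang, S. Singh and A. Tewari. Markov decision processes with continuous side information. ALT, 2018.
- M. Oh, G. Iyengar and A. Zeevi. Sparsity-agnostic Lasso bandit. ICML, 2021. arXiv:2007.08477.
- J. Qian, H. Hu and D. Simchi-Levi. Offline oracle-efficient learning for contextual MDPs via layerwise exploration-exploitation tradeoff. NeurIPS, 2024.
- D. Simchi-Levi and Y. Xu. Bypassing the monster. Mathematics of Operations Research, 2022.
- E. Veach and L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. SIGGRAPH, 1995.

## Appendix A. Proofs of Lemmas for Theorem 1

### A.1 Proof of Lemma 1

**Step 1: a deterministic inequality.** Suppose the weights are updated at most $T$ times as in (1), with arbitrary vectors $g_t$ satisfying $\|g_t\|_\infty\le\frac12$. We claim that for any $v_t\in[0,T]^{\mathcal N}$, with $v_0=0$,
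$$
\sum_t\langle g_t,w_t-v_t\rangle\le1+\log\frac T\alpha\sum_t\|(v_t-v_{t-1})_+\|_1+\sum_t\|g_t\|_\infty^2\|v_t\|_1. \tag{5}
$$
Consider one coordinate, and let $\Phi(v,w)=w+v\log(T/w)$. Clipping $w$ from above does not increase $\Phi$, and clipping from below adds at most $\alpha$. Since $-\log(1-g)\le g+g^2$,
$$
g_t(w_t-v_t)\le\Phi(v_t,w_t)-\Phi(v_t,w_{t+1})+v_tg_t^2+\alpha .
$$
Also $\Phi(v_t,w_t)-\Phi(v_{t-1},w_t)\le(v_t-v_{t-1})_+\log(T/\alpha)$. The potential starts at $\alpha$ and stays nonnegative. Summing over updates and coordinates proves (5). In (1), $\|g\|_\infty\le\eta/\sqrt\tau=n^{-1/3}\le\frac12$, so (5) applies.

**Step 2: a comparator.** Let $I$ be the set of the module's training episodes, and $\varphi_t$ the feature vector at step $h$ of episode $t\in I$. Let $\mathcal G$ be generated by all task selections, all episodes of earlier modules, and the targets $f_t$ and vectors $\varphi_t$ for $t\in I$.

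Neither the covariates nor the earlier modules depend on this module's outcomes. Hence, given $\mathcal G$, the outcomes of the episodes in $I$ are independent, and $y_t$ has law $\langle\varphi_t,\mu_h\rangle$. Expectations in this step are conditional on $\mathcal G$.

Let $\nu(y)=\|\mu_h(y)\|_1$. States with $\nu(y)=0$ never occur. On the other states, define
$$
\psi_t=\frac{\langle\varphi_t,\mu_h\rangle}{\nu}\in[0,1],\qquad S_t=1+\sum_{i\in I,\,i<t}\psi_i,\qquad u_t=\nu(\psi_t/S_t)\le1 .
$$
Since $z\le2\log(1+z)$ on $[0,1]$, telescoping at each state gives
$$
\sum_{t\in I}u_t\le2b\log(1+T). \tag{6}
$$
For $i\in I$ with $i<t$, set
$$
v_{t,(i,j,\pm)}=\frac{(\mu_{h,j}(y_i))_\pm}{\nu(y_i)\,S_t(y_i)} .
$$
For a reward learner, also set $v_{t,(0,j,\pm)}=(\beta_{h,j})_\pm/H$. All other coordinates are zero. The comparator has three properties.

*Size.* Its stored-state part has norm $X_t=\sum_{i<t}1/S_t(y_i)$. This is a sum of independent $[0,1]$ variables with total mean $\nu(1-1/S_t)\le b$. Thus $\mathbb E\|v_t\|_1^2\le Cb^2$ and $\mathbb E\exp(X_t)\le\exp(2b)$.

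*Movement.* The coordinates belonging to $i$ increase only once, by a total of at most $1/S_i(y_i)$, which has mean $u_i$. By (6), the expected total increase is at most $b+2b\log(1+T)$.

*Accuracy.* Let $q_t^\circ=\langle v_t,\xi^{f_t}\rangle$, and let $q_t$ be the true mean, both at the pair observed in episode $t$. The reward parts agree. The remaining part of $q_t^\circ$ is
$$
\sum_{i<t}\frac{\psi_t(y_i)f_t(y_i)}{S_t(y_i)} .
$$
Its mean is $\nu(\psi_tf_t(1-1/S_t))$, which is within $u_t$ of the true value $\nu(\psi_tf_t)$. Moreover,
$$
\sum_{i<t}\mathbb E\Big[\frac{\psi_t(y_i)^2}{S_t(y_i)^2}\Big]=\nu\Big(\frac{(S_t-1)\psi_t^2}{S_t^2}\Big)\le u_t. \tag{7}
$$
Therefore $\mathbb E(q_t^\circ-q_t)^2\le2u_t$.

**Step 3: combining the bounds.** Let $\mathbb E_t$ condition on $\mathcal G$ and the module's earlier outcomes. Since $q_t\in[0,1]$, clipping gives $(\hat q_t-q_t)(\langle w_t,\xi^{f_t}\rangle-q_t)\ge(\hat q_t-q_t)^2$. Using $\eta_t/\sqrt{\tau_t}\le\frac12$,
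$$
\mathbb E_t\langle g_t,w_t-v_t\rangle\ge\tfrac12\eta_tD_t-\tfrac14(q_t^\circ-q_t)^2 .
$$
Since $O\in[0,1]$ and $\tau_t^{3/2}=\eta_t$,
$$
\mathbb E_t\|g_t\|_\infty^2\le\eta_t^2\,\frac{\hat q_t+q_t}{\hat q_t+\tau_t}\le\eta_t^2\Big(2+\sqrt{D_t/\eta_t}\Big).
$$
It follows that
$$
\mathbb E_t\|g_t\|_\infty^2\|v_t\|_1\le\tfrac14\eta_tD_t+\eta_t^2\big(2\|v_t\|_1+\|v_t\|_1^2\big).
$$
The sum $\mathbb E\sum_{t\in I}\eta_t^2$ equals the number of the module's tasks, which is $O(\log T)$. Substituting these bounds in (5) gives
$$
\mathbb E\sum_{t\in I}\eta_tD_t\le Cb^2\log^2(dT).
$$
A task with budget $n$ is selected with probability $n/T$ independently of the past. It therefore contributes exactly $\sqrt n\,\bar{\mathbb E}\,\mathbb E_{\rm task}[D]$ to the left side. ∎

### A.2 Proof of Lemma 2

From each round that is not quiet, choose one policy that violates (4). A violation cannot occur at step 1.

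**Case $m=s_0$.** Fix $h$, and consider the $N$ chosen policies that violate (4) at step $h+1$. Let $z_1,\dots,z_N\in[-1,1]^{s_0}$ be their expected feature vectors at step $h$, restricted to the active coordinates and padded with zeros if needed. Let $\Gamma_r=T^{-2}I+\sum_{i<r}z_iz_i^\top$.

For $g:\mathcal X\to[0,1]$, let $v$ be the active part of $\sum_yg(y)\mu_h(y)$. Then $\|v\|_2\le b$, and $\langle z_i,v\rangle\ge0$ is the expectation of $g(x_{h+1})$ under policy $i$. If $z_r^\top\Gamma_r^{-1}z_r\le1$, then by (2)
$$
\langle z_r,v\rangle\le\sqrt{v^\top\Gamma_rv}\le b/T+\sum_{i<r}\langle z_i,v\rangle\le b/T+\sigma_{h+1}(g)
$$
for every $g$, which contradicts the violation. So each $z_r$ at least doubles $\det\Gamma_r$. Bounding the determinant by the trace gives $2^N\le(1+NT^2)^{s_0}$, and hence $N\le Cs_0\log(dT)$. Now sum over $h$.

**Case $m=\exp\sqrt{\log K\log T}$.** Let $J=\lceil\sqrt{\log T/\log K}\rceil$ and $M=T^{1/J}$, so that $K^J\le Km$ and $M\le m$. Call a policy *$(h,j)$-new* in its round if
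$$
\gamma_h^\pi(g)>K^j\sigma_h(g)+M^{-j}\quad\text{for some } g:\mathcal X\to[0,1].
$$
Every chosen policy is $(h,J)$-new for some $h$. No policy is $(h,0)$-new or $(1,j)$-new. Hence each chosen policy is $(h,j)$-new but not $(h-1,j-1)$-new for some $h\ge2$ and $j\in[J]$. Fix $(h,j)$, and let $N$ be the number of chosen policies of this kind.

Let $\nu(y)=\|\mu_{h-1}(y)\|_1$. For each $y$ with $\nu(y)>0$, the function $g=\max_aP_{h-1}(y\mid\cdot,a)/\nu(y)$ takes values in $[0,1]$ and is at most $K\bar P_{h-1}(y\mid\cdot)/\nu(y)$. Each of the $N$ policies is not $(h-1,j-1)$-new, so by (2)
$$
\frac{\gamma_h^\pi(y)}{\nu(y)}\le\gamma^\pi_{h-1}(g)\le K^j\frac{\sigma_h(y)}{\nu(y)}+M^{1-j}.
$$
Thus the excess $(\gamma_h^\pi(y)-K^j\sigma_h(y))_+/\nu(y)$ is at most $\min\{\gamma_h^\pi(y)/\nu(y),\,M^{1-j}\}$.

Whenever this excess is positive, (2) shows that $\gamma_h^\pi(y)/\nu(y)$ is more than twice its value for every earlier chosen policy. This ratio never exceeds one. The excesses at $y$ therefore sum to at most
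$$
\sum_{i\ge0}\min\{2^{-i},M^{1-j}\}\le M^{1-j}(3+\log_2T).
$$
Being $(h,j)$-new means that the $\nu$-integral of the excess is greater than $M^{-j}$. Hence $N\le bM(3+\log_2T)$. Summing over the at most $HJ$ pairs completes the proof. ∎

### A.3 The Emulator and Proof of Lemma 3

**Construction.** Both modules are trained on a uniformly drawn $h$-component, which acts uniformly at step $h$. Let $f_1,\dots,f_{2d}$ be the positive and negative parts of the coordinates of $\bar\phi_{h+1}$, and let $F_k=\bar P_hf_k$.

The first module runs $2d$ learners from Section 3.3 on the same episodes, one for each $f_k$. Let $\tilde F_k$ be the $k$-th prediction averaged over actions.

The second module keeps weights $w$ and stored states as in Section 3.3, together with a distribution $\lambda$ on $[2d]$. For stored $i$, let
$$
U_i(x)=\sum_j(w_{i,j,+}-w_{i,j,-})\,\bar\phi_{h,j}(x),\qquad W_i=\sum_j(w_{i,j,+}+w_{i,j,-}).
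$$
Training on a transition $(x,y)$ uses the weight update in (1) with a different vector $g$, supported on the stored coordinates. There are two cases.

- If $\sum_iW_i\le R$, output $\omega_i=W_i$ and $p_i=(U_i)_+/W_i$. Define $\hat F_k=\sum_iU_if_k(y_i)$ and $N=\sum_i(U_i)_-$, and use
$$
g_{i,j,\pm}=\pm\frac{\eta}{3R}\,\bar\phi_{h,j}(x)\Big[\sum_k\lambda_k\big(\hat F_k(x)-f_k(y)\big)f_k(y_i)-N(x)\,1\{U_i(x)<0\}\Big].
$$
- Otherwise, output $\omega_i=0$ and $p_i=0$. Define $\hat F_k=N=0$, and use $g_{i,j,\pm}=\eta/(3R)$.

In both cases $\|g\|_\infty\le\eta$. The gain of index $k$ is
$$
G_k=(\hat F_k(x)-f_k(y))^2-(\tilde F_k(x)-f_k(y))^2,
$$
and $|G_k|\le4R^2$. We take $\lambda_k$ proportional to $\exp(\frac{\eta}{4R^2}\sum G_k)$, where the sum is over earlier training episodes.

**Proof.** Use the comparator from Step 2 of Appendix A.1, with $\varphi_t=\bar\phi_h(x)$ and no reward part. The uniformly drawn action is not included in $\mathcal G$. The comparator's versions of $U_i$ and $\hat F_k$ are
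$$
U_i^\circ=\psi_t(y_i)/S_t(y_i)\ge0,\qquad F_k^\circ=\sum_iU_i^\circ f_k(y_i).
$$

We use Nemirovski's inequality (Dümbgen et al., 2010): independent centered random vectors $Z_i\in\mathbb R^r$, with $r\ge3$, satisfy
$$
\mathbb E\Big\|\sum_iZ_i\Big\|_\infty^2\le C\log r\,\sum_i\mathbb E\|Z_i\|_\infty^2 .
$$
With (7) and the bias bound before it, this gives $\mathbb E[\max_k(F_k^\circ-F_k)^2\mid\mathcal G]\le Cu_t\log d$.

Let $E_t=\frac12\sum_k\lambda_k(\hat F_k-F_k)^2+N^2$, evaluated at the observed state. In the first case, $U_i^\circ\ge0$ implies
$$
\frac{3R}\eta\,\mathbb E_t\langle g_t,w_t-v_t\rangle\ge\sum_k\lambda_k(\hat F_k-F_k)(\hat F_k-F_k^\circ)+N^2\ge E_t-\frac12\max_k(F_k^\circ-F_k)^2 .
$$
In the second case, $E_t\le1$, and the left side is at least
$$
R-X_t\ge1-\exp(X_t-R)\ge E_t-\exp(X_t-R).
$$
Here $\mathbb E[\exp(X_t-R)\mid\mathcal G]\le\exp(2b-R)\le1/T$. Now (5), (6) and the size and movement bounds give
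$$
\mathbb E\sum_{t\in I}E_t\le\mathsf{poly}\cdot\sqrt n .
$$

The standard exponential-weights inequality states that, for every $k$,
$$
\sum_{t\in I}G_{t,k}\le\sum_{t\in I}\langle\lambda_t,G_t\rangle+4R^2\big(\eta^{-1}\log(2d)+\eta|I|\big).
$$
We have $\mathbb E_tG_{t,k}=(\hat F_k-F_k)^2-(\tilde F_k-F_k)^2$, so $\mathbb E_t\langle\lambda_t,G_t\rangle\le2E_t$. Lemma 1 bounds the error of $\tilde F_k$. Hence, for each $k$,
$$
\mathbb E\sum_{t\in I}(\hat F_k-F_k)^2\le\mathsf{poly}\cdot\sqrt n .
$$
The mass of $\sigma_h$ is at most $H(1+RHL)\le2RH^2L$. Therefore $\bar{\mathbb E}\sigma_h(N^2)$ and every $\bar{\mathbb E}\sigma_h((\hat F_k-F_k)^2)$ are at most $\mathsf{poly}\cdot n^{-1/2}\le\mathsf{poly}\cdot\varepsilon^{3/2}$.

Finally, let $b_k=\sum_y|\mu_{h+1,j}(y)|$, where $j$ is the coordinate from which $f_k$ comes. These numbers do not depend on the episode, and they sum to at most $2b$. Every $\bar P_{h+1}g$ takes values in $[0,1]$ and is a linear combination of the $f_k$ with coefficients bounded by $b_k$. So
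$$
\chi=N+\sum_kb_k|\hat F_k-F_k|
$$
bounds the error in the lemma. Cauchy–Schwarz gives the bound on $\bar{\mathbb E}\sigma_h(\chi^2)$. ∎

### A.4 Proof of Lemma 4

We first bound the error of $\hat a_{s,i}$. For a component $\pi$, inequality (3) gives
$$
\big|\gamma^\pi_{h'+1}(f^{\pi,i}_{h'+1})-\gamma^\pi_{h'}(f^{\pi,i}_{h'})\big|\le\frac1{2H}\gamma^\pi_{h'}(f^{\pi,i}_{h'})+\tau+\mathbb E^\pi e^{\pi,i}_{h'} .
$$
Iterate, using $(1+\frac1{2H})^H\le2$ and $(1-\frac1{2H})^H\ge\frac12$, and sum over $\pi$. With $\zeta_{s,i}=2\sum_{\pi,h'}(\tau+\mathbb E^\pi e^{\pi,i}_{h'})$, we obtain
$$
\hat a_{s,i}\le2a_{s,i}+\zeta_{s,i},\qquad a_{s,i}\le2\hat a_{s,i}+\zeta_{s,i}.
$$
The tasks draw $i$ in proportion to $\omega_i$, so $\zeta_1=\sum_{s,i}\omega_i\zeta_{s,i}$ is negligible. So is $\zeta_2=\sigma_h(\chi^2)$.

By the definition of $Z_{s+1}$,
$$
\theta\,\sigma_h(Z_{s+1})\le\sum_{i\in B_s}\omega_ia_{s,i}\le2R\,2^{-s}+\zeta_1 .
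$$
Since also $\sigma_h(Z_0)\le2RH^2L$,
$$
\sigma_h(Z_s)\le\Lambda2^{-s}+\zeta_1/\theta\qquad(0\le s\le L). \tag{8}
$$

Fix $A$, and put $a=\sigma_{h+2}(A)$ and $f=\bar P_{h+1}1_A$. For $s<L$, Lemma 3 and (2) give
$$
2^{-s}\sum_{i\notin B_s}\omega_if(y_i)\le\sum_i\omega_if(y_i)\hat a_{s,i}\le2\sigma_h(1_{Z_s}\hat Pf)+\zeta_1\le2a+2\sqrt{\sigma_h(Z_s)\zeta_2}+\zeta_1 .
$$
The square-root term is at most $\frac{\theta}{2\Lambda}\sigma_h(Z_s)+\frac{2\Lambda}\theta\zeta_2$. Put $\zeta_3=2\zeta_1+2\Lambda\zeta_2/\theta$. By (8),
$$
\sum_{i\notin B_s}\omega_if(y_i)\le\theta/2+2^s(2a+\zeta_3).
$$

Let $s^*$ be the least $s\le L$ with $2^s(2a+\zeta_3)>\theta/2$, or $L$ if there is none. Every $x\notin Z_{s^*}$ lies in $Z_s\setminus Z_{s+1}$ for some $s<s^*$. At such a point, the indices in $B_s$ contribute less than $\theta$ to $\hat Pf(x)$, and the others contribute at most $\theta$. Lemma 3 then gives $\bar P_hf(x)\le2\theta+\chi(x)$.

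Finally, $2^{-s^*}\le(4a+2\zeta_3)/\theta+\varepsilon$, and (8) gives the required bound on $\sigma_h(Z_{s^*})$. ∎

### A.5 Proof of Proposition 1

If the correct guess has $n<8$, which includes the case $R>2^{3L}$, then $1\le\mathsf{poly}\cdot\varepsilon$ and we may take $\zeta=1$. Otherwise, by Lemma 2, this guess has a quiet round in every episode. Let $\sigma$ belong to that round. We sum all negligible terms over rounds, steps and peeling levels, so it does not matter which round is quiet.

Let $\kappa_1=32K^3m\Lambda/\theta$. Call a measure $\gamma$ of mass at most one *tame at step $h$* if $\gamma(A)\le2\kappa_1\sigma_h(A)^{2/3}$ for all $A$. For such $\gamma$ and any $e:\mathcal X\to[0,1]$, Markov's inequality gives
$$
\gamma(e)\le\varepsilon+\int_\varepsilon^1\gamma(e>z)\,dz\le\varepsilon+2\kappa_1\log(1/\varepsilon)\,\sigma_h(e^{3/2})^{2/3}. \tag{9}
$$

Fix $\pi$, with state kernels $P_h^\pi$. We construct tame measures $\bar\gamma_h$ such that $\bar\gamma_{h+1}$ is obtained from $\bar\gamma_hP_h^\pi$ by deleting negligible mass. For $h\le2$, take $\bar\gamma_h=\gamma_h^\pi$. This is tame because $\gamma_h^\pi(A)\le\min\{1,K\sigma_h(A)\}$. Now suppose that $\bar\gamma_1,\dots,\bar\gamma_{h+1}$ have been constructed.

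**Step 1: the sets $Z_s$ are hard to reach.** Fix $s\ge1$. Let $f_{h'}$ and $\hat\pi$ be the functions and policy computed for $Z_s$ in the Reach step. Let $e_{h'}(x)$ be the maximum over actions of the error $e$ in (3). Training uses a uniform action, so $\sigma_{h'}(e_{h'}^{3/2})^{2/3}$ is negligible. By Hölder's inequality, so is $\sigma_{h'}(e_{h'})$.

By (3), every action satisfies $P_{h'}f_{h'+1}\le(1+\frac1{2H})f_{h'}+\tau+e_{h'}$. The greedy action also satisfies $P_{h'}f_{h'+1}\ge(1-\frac1{2H})f_{h'}-\tau-e_{h'}$. Iterating the two inequalities gives
$$
\bar\gamma_h(Z_s)\le2f_1(x_1)+2\sum_{h'<h}\big(\tau+\bar\gamma_{h'}(e_{h'})\big),
$$
$$
f_1(x_1)\le2\gamma_h^{\hat\pi}(Z_s)+2\sum_{h'<h}\big(\tau+\gamma^{\hat\pi}_{h'}(e_{h'})\big).
$$
Apply (9) to $\bar\gamma_{h'}$ and (4) to $\hat\pi$. For a negligible $\zeta'$,
$$
\bar\gamma_h(Z_s)\le4Km\,\sigma_h(Z_s)+\zeta'. \tag{10}
$$
This holds trivially for $s=0$.

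**Step 2: two steps forward.** Let $\gamma=\bar\gamma_{h+1}P^\pi_{h+1}$. Fix $A$ with $a=\sigma_{h+2}(A)\le1$, and let $F=\bar P_h\bar P_{h+1}1_A$. Then $\gamma(A)\le K^2\bar\gamma_h(F)$, and $\sigma_h(F)\le a$ by (2). With $s$ from Lemma 4,
$$
F\le\min\{F,3\theta\}+1_{Z_s}+1\{\chi>\theta\}.
$$
We bound the $\bar\gamma_h$-integrals of the three terms.

- By tameness and the choice of $\theta$, the first is at most
$$
\int_0^{3\theta}2\kappa_1(a/z)^{2/3}dz=6\kappa_1(3\theta)^{1/3}a^{2/3}=\frac{\kappa_1a^{2/3}}{2K^2}.
$$
- By (10) and Lemma 4, the second is at most $16Km\Lambda a/\theta\le\kappa_1a^{2/3}/(2K^2)$, plus a negligible term.
- The third is at most $2\kappa_1(\sigma_h(\chi^2)/\theta^2)^{2/3}$, which is negligible by Lemma 3 and Jensen's inequality.

So there is a negligible $\zeta_0>0$ with
$$
\gamma(A)\le\kappa_1\sigma_{h+2}(A)^{2/3}+\zeta_0. \tag{11}
$$
This is trivially true when $a>1$, so it holds for all $A$. The term $\zeta_0$ does not depend on $\pi$ or on the mass deleted earlier. Errors therefore do not compound across steps.

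**Step 3: deletion.** Let $a_0=(\zeta_0/\kappa_1)^{3/2}$ and
$$
E=\{x:\gamma(x)>2\kappa_1a_0^{-1/3}\sigma_{h+2}(x)\}.
$$
If $\sigma_{h+2}(E)>a_0$, then (11) gives $\gamma(E)<2\kappa_1a_0^{-1/3}\sigma_{h+2}(E)$, contradicting the definition of $E$. Thus $\sigma_{h+2}(E)\le a_0$, and $\gamma(E)\le2\zeta_0$.

Let $\bar\gamma_{h+2}$ be $\gamma$ restricted to the complement of $E$. It is tame: use (11) for sets with $\sigma_{h+2}(A)\ge a_0$, and the definition of $E$ for the others. This completes the construction.

We have $\bar\gamma_h\le\gamma_h^\pi$, with a mass deficit of at most $2H\zeta_0$. Hence
$$
\gamma_h^\pi(A)\le2\kappa_1\sigma_h(A)^{2/3}+2H\zeta_0 .
$$
Lists only grow, and there are $3L$ guesses, so $\sigma_h\le6RH^2L^2\rho_h$. The proposition follows. ∎

## Appendix B. Proof of Theorem 1

Fix an episode and divide all rewards by $H$. Let $J(\pi)$ be the value of $\pi$, let $\pi^*$ be optimal, and put $\mathrm{Reg}(\pi)=J(\pi^*)-J(\pi)$. For stage $L$, define
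$$
\delta_h=\hat Q_h^L-\langle\phi_h,\beta_h\rangle/H-P_h\hat V^L_{h+1},
$$
$$
G_L(\pi)=\mathbb E^\pi\sum_h(\hat V^L_h-\hat Q_h^L)(x_h,a_h),\qquad \mathcal E_L(\pi)=\mathbb E^\pi\sum_h|\delta_h(x_h,a_h)| .
$$
Telescoping gives
$$
J(\pi)=\hat V_1^L(x_1)-G_L(\pi)-\mathbb E^\pi\sum_h\delta_h(x_h,a_h). \tag{12}
$$

**Step 1: errors are small relative to gaps.** We show that, for a negligible $\zeta_L$ and all $\pi$,
$$
\mathcal E_L(\pi)\le\tfrac1{16}G_{L-1}(\pi)+\zeta_L. \tag{13}
$$
For a trajectory, let $\ell^*$ be the largest $\ell\le L$ such that all its stage-$(L-1)$ gaps are at most $2^{-\ell}$. Then $2^{-\ell^*}$ is at most $\varepsilon$ plus twice the sum of those gaps. With $z_\ell=2^{-\ell}/(32H)$, it follows that
$$
\mathcal E_L(\pi)\le\tfrac1{16}G_{L-1}(\pi)+\varepsilon+\sum_{h,\ell}\mathbb E^\pi\big[(|\delta_h|-z_\ell)_+\,1\{\ell^*=\ell\}\big].
$$

Let $\delta_{h,\ell}(x)\le1$ be the maximum of $|\delta_h(x,\cdot)|$ over the actions of $\mathcal M_\ell$, and let $u_{h,\ell}=\rho_h^\ell(\delta_{h,\ell}^2)$. The extra clipping in Algorithm 1 only reduces errors. So Lemma 1 gives
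$$
\bar{\mathbb E}u_{h,\ell}\le\mathsf{poly}\cdot2^{-(3L+\ell)/2}.
$$
On the event $\{\ell^*=\ell\}$, no action would be replaced in $\mathcal M_\ell$, so the trajectory can be coupled to equal that of $\pi$ in $\mathcal M_\ell$. By Proposition 1 and Markov's inequality, the $(h,\ell)$ term is at most
$$
\int_{z_\ell}^1\Big[\kappa\,(u_{h,\ell}/z^2)^{2/3}+\zeta\Big]dz\le3\kappa\,u_{h,\ell}^{2/3}\,z_\ell^{-1/3}+\zeta .
$$
This is negligible by Jensen's inequality, because $2^{-(3L+\ell)/3}\cdot2^{\ell/3}=\varepsilon$. This proves (13).

**Step 2: induction over stages.** Set $\Xi_0=1$ and $\Xi_L=\frac3{16}\Xi_{L-1}+3\zeta_L$. We claim that, for all $\pi$,
$$
\mathrm{Reg}(\pi)\le2G_L(\pi)+\Xi_L,\qquad G_L(\pi)\le2\,\mathrm{Reg}(\pi)+\Xi_L. \tag{14}
$$
This holds for $L=0$, since $G_0=0$. If it holds for $L-1$, then (13) gives $\mathcal E_L(\pi)\le\frac18\mathrm{Reg}(\pi)+\frac13\Xi_L$. By (12),
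$$
\mathrm{Reg}(\pi)\le G_L(\pi)+\mathcal E_L(\pi)+\mathcal E_L(\pi^*),
$$
and hence $\mathrm{Reg}(\pi)\le\frac87G_L(\pi)+\frac{16}{21}\Xi_L$.

In particular, the greedy policy $\hat\pi$ of stage $L$ has $\mathrm{Reg}(\hat\pi)\le\Xi_L$. Applying (12) to $\pi$ and $\hat\pi$ gives
$$
G_L(\pi)\le\mathrm{Reg}(\pi)+\mathcal E_L(\pi)+\mathcal E_L(\hat\pi)\le\tfrac98\mathrm{Reg}(\pi)+\Xi_L .
$$
This proves (14). Since $\frac3{16}<\frac12$, the recursion gives $\bar{\mathbb E}\,\Xi_L\le\mathsf{poly}\cdot2^{-L}$.

**Step 3: summing the regret.** The tasks of stage $L$ that run in $\mathcal M_\ell$ have total budget at most $(3L+H)2^{3L+\ell}$. Their policies satisfy $G_{L-1}\le H2^{-\ell}$. Task selection is independent of the past, so by (14) their total expected regret is at most
$$
(3L+H)\,2^{3L+\ell}\big(2H2^{-\ell}+\bar{\mathbb E}\,\Xi_{L-1}\big)\le\mathsf{poly}\cdot2^{3L}.
$$
Episodes with no task contribute at most $T\,\bar{\mathbb E}\,\Xi_{L^*}\le\mathsf{poly}\cdot T2^{-L^*}$. We have $(T/(128H))^{1/4}<2^{L^*}\le T^{1/4}$. Summing over $\ell\le L\le L^*$ and restoring the factor $H$ gives $\mathcal R(T)\le\mathsf{poly}\cdot T^{3/4}$. ∎

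## Appendix C. Proof of Theorem 2

**Part (i).** Let $r$ be the power of two in $[\sqrt T,2\sqrt T)$. Let $\mathsf H$ be an $r\times r$ Hadamard matrix, and put $\Delta=1/(4\sqrt r)$. The covariate cycles through $[r]$, so each value occurs at most $r$ times.

At covariate $c$, action 1 has features $(1,\mathsf H_{c,\cdot})$ and action 2 has features $(1,0,\dots,0)$. Draw $z$ uniformly from $\{\pm1\}^r$, and set $\beta=(\frac12,\Delta\mathsf H^\top z/r)$. Then $\|\beta\|_1\le\frac12+\Delta\sqrt r<1$. Rewards are Bernoulli, with means $\frac12+\Delta z_c$ and $\frac12$.

Flipping $z_c$ changes the law of the history by Kullback–Leibler divergence at most $r\cdot16\Delta^2=1$. By Pinsker's inequality, the agent chooses the wrong action in each episode with probability at least $(1-2^{-1/2})/2>1/7$. The regret averaged over $z$ is at least $T\Delta/7\ge T^{3/4}/40$.

**Part (ii).** Let $\mathcal X=(\{0,1\}^T\times[2T])\cup\{\bot\}$. Draw independent uniform strings $z,k_1,\dots,k_{2T}\in\{0,1\}^T$.

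At step 1 there is no reward, and the two actions have features $(1,0)$ and $(0,1)$. Action 1 leads to $(k_i,i)$ for a uniformly random $i$, and action 2 leads to $\bot$. A covariate is a function $c:\mathcal X\to[0,1]$. At step 2, the features are $(c(x),0)$ and the reward is $c(x)$. Assumption 1 holds with $b=2$.

Call $i$ *seen* if $(k_i,i)$ occurred before episode $t$. Set $c_t(\bot)=\frac12$, and
$$
c_t(v,i)=\begin{cases}\frac12&\text{if } i\text{ is seen},\\ v_t\oplus k_{i,t}\oplus z_t&\text{otherwise.}\end{cases}
$$
For unseen $i$ we have $c_t(k_i,i)=z_t$, and at least half of the indices are unseen. So $z_t$ determines the better first action, and the gap is at least $\frac14$.

The history before episode $t$ involves neither $z_t$ nor the bits $k_{i,t}$ for unseen $i$. The covariate $c_t$ reveals only the bits $k_{i,t}\oplus z_t$ for those indices, and these are jointly independent of $z_t$. The agent therefore errs with probability $\frac12$ in every episode. The average regret is at least $T/8$, so some choice of the strings attains this bound. ∎
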